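\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\val}{\mathsf{val}}
\newcommand{\pval}{\mathsf{pval}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poa}{\mathsf{PoA}}
\newcommand{\ppoa}{\mathsf{PPoA}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Anarchy of the Generalized Second-Price Auction\\ for Value Maximizers with Undominated Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deng et al.\ (WWW 2024) give a welfare guarantee for the generalized second-price auction with value maximizers that vanishes as the slot discounts become steep. We show how far it can be improved when bidders avoid dominated bids, the assumption under which VCG has price of anarchy $1/2$. Consider markets with any number of auctions that share the discount factors $d_1 \ge \dots \ge d_s > 0$, and let $\delta = d_2/d_1$ and $\gamma = \min_k (1 - d_{k+1}/d_k)$. We prove that the reciprocal of the price of anarchy lies between $\Phi = 2 + (1-\delta-\gamma)/\max\{\delta,\gamma\}$ and $\Phi + \delta$. In particular, the price of anarchy is within a factor of $3$ of $\max\{\delta, \gamma\}$. For pure equilibria (deterministic bids and deviations), we find the exact value whenever the ratios $d_{k+1}/d_k$ are single-peaked, which covers all log-concave and all log-convex discounts. For geometric discounts this value \emph{increases} to $1/2$ as the discounts become steeper, while the earlier guarantee tends to $0$.
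\end{abstract}

\section{Introduction}

The generalized second-price (GSP) auction is the standard way to sell a ranked list of ad slots~\citep{EOS07,Var07}. Its classical theory concerns bidders who maximize value minus payment. Many bids are now placed by autobidders, which are modeled as \emph{value maximizers}: they maximize total value over many auctions, subject to a return-on-investment (ROI) constraint~\citep{ABM19,survey}. The efficiency of an auction for such bidders is measured by its price of anarchy (PoA), the worst ratio of equilibrium welfare to optimal welfare.

Deng, Mahdian, Mao, Mirrokni, Zhang and Zuo~\citep{DMM24} bound the PoA of GSP in terms of the discount factors of the slots. Suppose all auctions have discount factors $1 = d_1 \ge \dots \ge d_s > 0$, and write $\delta = d_2$, $d_{s+1} = 0$ and $D_k = d_1 + \dots + d_k$. Their guarantee is then
\begin{equation}
\label{eq:old}
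    \min_{2 \le k \le s} \frac{\delta D_{k-1}}{D_{k-1} - d_{k+1} + \delta D_k},
\end{equation}
which is less than $\delta/(1+\delta)$. They show that it is tight for discounts of the form $(1, \delta, \dots, \delta)$, and observe that smoother discounts give better bounds. This suggests that on a page with steep discounts, GSP is far less efficient than VCG, whose PoA is $1/2$.

The guarantee for VCG assumes that bidders do not use dominated bids, and without that assumption it is $0$. A footnote in~\citep{DMM24} points this out, and adds that the PoA of GSP can be $0$ even under the same assumption. That remark concerns the worst discount factors, and leaves all the others open. We ask: \emph{with undominated bids, for which discount factors is GSP less efficient than VCG, and by how much?}

\subsection{Our Results}

All our results concern equilibria in undominated bids, and take the worst case over the number of auctions, the number of bidders and the values. We describe them here for one vector of discount factors, which we call a \emph{layout}. The theorems also allow markets that mix finitely many layouts.

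Our first result covers every layout and allows randomized strategies, as in~\citep{DMM24}. Let $\gamma = \min_k (1 - d_{k+1}/d_k)$ be the smallest relative drop between adjacent slots. Then (Theorem~\ref{thm:all} and Corollary~\ref{cor:one})
\[
    \Phi \le \frac{1}{\poa} \le \Phi + \delta, \qquad \text{where } \Phi = 2 + \frac{1 - \delta - \gamma}{\max\{\delta, \gamma\}}.
\]
Hence the PoA is within a factor of $3$ of $\max\{\delta, \gamma\}$. GSP is very inefficient exactly when there is a cliff after the first slot \emph{and} a near-plateau further down. When $\gamma = 0$, our guarantee does not improve on~\eqref{eq:old}, and our examples show that no improvement by more than a factor of $3/2$ is possible. When $\gamma$ is large compared with $\delta$, the improvement is by an unbounded factor. For example, every log-concave layout has PoA between $1/(2+\delta)$ and $1/2$.

Our second result is the exact PoA of pure equilibria, in which bids and deviations are deterministic, for every layout whose ratios $d_{k+1}/d_k$ are single-peaked (Theorem~\ref{thm:exact}). This class contains geometric, linear and power-law discounts, and all layouts with two or three slots. For $d_k = r^{k-1}$, the answer is $(S-1)/(2S-1)$ with $S = r^{-1} + \dots + r^{-s}$, and this is also a valid guarantee for randomized equilibria (Corollary~\ref{cor:geometric}). So for pure equilibria of geometric layouts, smoother discounts are strictly \emph{worse}. With four slots, the values are as follows.
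\begin{center}
\begin{tabular}{l|ccccc}
    $r$ & $1$ & $0.75$ & $0.5$ & $0.25$ & $\to 0$ \\ \hline
    guarantee~\eqref{eq:old}, all equilibria & $0.429$ & $0.397$ & $0.326$ & $0.200$ & $\to 0$ \\
    exact pure PoA, undominated bids & $0.429$ & $0.469$ & $0.492$ & $0.499$ & $\to 1/2$
\end{tabular}
\end{center}

Finally, for pure equilibria both ends of the interval $[\Phi, \Phi + \delta]$ are approached for every $\delta$, and the exact formula fails for some four-slot layouts that are not single-peaked (Proposition~\ref{prop:limits}). We do not determine the exact PoA for such layouts, or for randomized equilibria.

\subsection{Further Related Work}

The closest work is~\citep{DMM24}. We take from it the proxy values, the aggregation of auctions through a convex hull, and the idea that bidders spend their surplus on blocking others. Our notion of dominance is that of Balseiro et al.~\citep{BDMMZ21}, who also show how a lower bound on bids yields a welfare guarantee. For GSP with unrestricted bids, their lower bound is the reserve price, so it gives nothing without reserves. If bidders must scale all their values by a single multiplier, the PoA of GSP is $1/2$~\citep{DMMZ21}, and this was recently extended to sponsored shopping~\citep{DLPST26}. We place no such restriction on bids.

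For utility maximizers in a single GSP auction, B\"orgers et al.~\citep{BCPP13} study weak dominance. The comparison of adjacent slots behind Lemma~\ref{lem:floor} comes from that setting. Welfare guarantees for GSP under no-overbidding conditions appear in~\citep{Lah06,CKK15} and, with budgets, in~\citep{KST26}. Feldman and Shabtai~\citep{FS23} use a no-underbidding condition to improve guarantees for simultaneous second-price auctions.

\section{Preliminaries}

\paragraph{Ad auctions.}
A \emph{layout} is a vector $d = (d_1, \dots, d_s)$ with $s \ge 2$ and $1 = d_1 \ge \dots \ge d_s > 0$. The normalization $d_1 = 1$ only rescales values. We set $d_k = 0$ for $k > s$, $D_k = \sum_{\ell \le k} d_\ell$, and
\[
    \rho_k = \frac{d_{k+1}}{d_k} \quad (k \in [s]), \qquad \delta = \rho_1, \qquad \beta = \max_k \rho_k, \qquad \gamma = 1 - \beta.
\]
Note that $\delta + \gamma \le 1$. We write $\delta(d)$ and $\gamma(d)$ when the layout needs to be named. A layout is \emph{single-peaked} if $\rho_1 \le \dots \le \rho_{k^*} \ge \dots \ge \rho_s$ for some $k^* \in [s-1]$. It is \emph{log-concave} if we can take $k^* = 1$, and \emph{log-convex} if we can take $k^* = s-1$.

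Let $\cD$ be a finite nonempty set of layouts. A \emph{market over $\cD$} has $n \ge 2$ bidders and $m$ auctions, each with a layout from $\cD$. Bidder $i$ has value $v_{i,j} \ge 0$ per click in auction $j$. The optimal welfare $\opt_j$ of auction $j$ is obtained by assigning its slots in order of value.

\paragraph{The generalized second-price auction.}
Bidder $i$ places a finite bid $b_{i,j} \ge 0$ in auction $j$. Bidders are sorted by bid, with ties going to the smaller index. The bidder $i$ in position $k$ receives $\val_{i,j} = v_{i,j} d_k$. Her \emph{price} is the bid in position $k+1$ (zero if there is none), and her payment $p_{i,j}$ is $d_k$ times her price. \emph{Surplus} means value received minus payment, and \emph{welfare} is the total value received by all bidders.

\paragraph{Value maximizers and equilibria.}
Each bidder maximizes her total value subject to the ROI constraint that her total surplus is nonnegative. We use the two standard solution concepts~\citep{survey}. In an \emph{equilibrium}, bidders may randomize independently, objectives and constraints are in expectation, and each strategy is optimal among all randomized strategies. This is the concept of~\citep{DMM24}. In a \emph{pure equilibrium}, bids are deterministic and each bid vector is optimal among all deterministic bid vectors.

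\paragraph{Undominated bids and the price of anarchy.}
Following~\citep{BDMMZ21}, the payoff of a bidder at a deterministic profile is her total value if her ROI constraint holds, and $-\infty$ otherwise. A bid vector is \emph{dominated} if another bid vector has at least the same payoff against all bids of the others, and a larger payoff against some. A profile is \emph{undominated} if every bidder uses an undominated vector with probability $1$.

We define $\poa(\cD)$ as the infimum of expected welfare divided by $\sum_j \opt_j$, over all markets over $\cD$ with positive optimum and all their undominated equilibria. We define $\ppoa(\cD)$ in the same way with undominated pure equilibria. For $\cD = \{d\}$ we write $\poa(d)$ and $\ppoa(d)$.

\section{The Analysis at a Glance}

\paragraph{What the existing approach leaves out.}
Let the \emph{proxy value} $\pval_{i,j}$ be the value that bidder $i$ would receive in auction $j$ by bidding $v_{i,j}$ against the actual bids of the others. Equilibrium welfare is at least the total proxy value, and at least the total payment. So each auction is summarized by a point (proxy value, payment), scaled by its optimal welfare. The point responsible for the factor $\delta$ in~\eqref{eq:old} is $(\delta, 0)$. It arises when the bidder with the highest value faces one very high bid, and settles for the second slot by bidding zero.

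\paragraph{Our approach.}
Bids below $\gamma$ times the value are dominated, which moves this point to $(\delta, \gamma)$. This is enough to find $1/\poa$ within an additive $\delta$. The exact value depends on new configurations, which we call \emph{staircases}. In a staircase, bidders with values $1, \gamma, \gamma^2, \dots$ each bid as little as dominance allows, and each of these bids just blocks the next bidder. There are exponentially many ways to interleave such steps with slots held by blocking bidders. For single-peaked layouts, we show that it suffices to consider those in which the steps come first. This uses an exchange argument before the peak, and a non-truthful deviation after it.

The matching examples face two obstacles. Blocking bids must be financed without leaving their owners enough money to deviate, and both very low and very high bids tend to be dominated. We handle the first by matching surpluses to payments across many scales. We handle the second by adding a few auctions that make all the bids undominated at once.

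\section{Bounding the Contribution of a Single Auction}

We begin with the only consequence of dominance that our guarantees use.

\begin{lemma}
\label{lem:floor}
    An undominated bid vector satisfies $b_{i,j} \ge \gamma v_{i,j}$ in every auction $j$, where $\gamma$ refers to the layout of $j$.
\end{lemma}
\begin{proof}
    Write $v = v_{i,j}$, suppose $b_{i,j} < \gamma v$, and raise this bid to $\gamma v$. If the bidder's position does not change, neither does her outcome. Otherwise she moves from a position $k$ to a position $k' < k$, with price at most $\gamma v$. Her value does not fall, and her new surplus in $j$ is at least $\beta v d_{k'} \ge v d_{k'+1} \ge v d_k$, which is at least her old surplus. So her payoff never falls. It strictly rises if all others bid the same amount in $(b_{i,j}, \gamma v)$ in auction $j$ and zero elsewhere, since $d_2 \le \beta < 1$.
\end{proof}

For the rest of this section, fix one auction and deterministic bids that satisfy the inequality of Lemma~\ref{lem:floor}. We drop the index $j$ and name the bidders so that $v_1 \ge v_2 \ge \cdots$, keeping the original tie-breaking order. If $n < s$, we set $v_i = \pval_i = 0$ for $i > n$. Let $\pi_k$ be the bid in position $k+1$, so the total payment is $\sum_{k \in [s]} d_k \pi_k$. We call a rank $i \in [s]$
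\begin{itemize}
    \item \emph{served} if $\pval_i \ge v_i d_i$,
    \item \emph{priced} if it is not served and $\pi_i \ge v_i$, and
    \item \emph{critical} otherwise.
\end{itemize}

\begin{lemma}
\label{lem:ranks}
    If rank $i$ is not served, then $\pi_{i-1} \ge v_i$ and $\pi_i \ge \gamma v_i$. If it is critical, then exactly $i$ bids are at least $v_i$, the bid of bidder $i$ is not one of them, and $\pval_i = v_i d_{i+1}$.
\end{lemma}
\begin{proof}
    If $i$ is not served, a truthful bid would put bidder $i$ below position $i$, so at least $i$ others bid $v_i$ or more. Her own bid is at least $\gamma v_i$, which gives both inequalities. If also $\pi_i < v_i$, then no further bid reaches $v_i$, and a truthful bid would put her in position $i+1$.
\end{proof}

A pair $(A, B)$ \emph{covers} a point $q \in \mathbb{R}^2$ if $A q_1 + B q_2 \ge 1$. It \emph{covers the auction} if
\[
    A \sum_i \pval_i + B \sum_{k \in [s]} d_k \pi_k \ge \sum_{i \in [s]} v_i d_i.
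\]

\begin{lemma}
\label{lem:all}
    If $(A, B)$ covers $(1,0)$, $(0,1)$ and $(\delta, \gamma)$, then $(A, B + \delta)$ covers the auction.
\end{lemma}
\begin{proof}
    We have $A \pval_1 + B \pi_1 \ge v_1$, because the three points correspond to rank $1$ being served, priced and critical. For $i \ge 2$, Lemma~\ref{lem:ranks} gives $v_i d_i \le \pval_i + d_i \pi_{i-1}$. The last term is $\delta \pi_1$ for $i = 2$, and at most $d_{i-1} \pi_{i-1}$ for $i \ge 3$. Now sum over $i$ and use $A, B \ge 1$.
\end{proof}

To remove the additive loss we need the staircases. For $0 \le h \le s-1$, with the convention $0^0 = 1$, define $q^{d,h} = (X^h, Y^h)/O^h$, where
\begin{align*}
    X^h &= \sum_{\ell=1}^h \gamma^{\ell-1} d_{\ell+1}, \\
    Y^h &= \sum_{\ell=1}^h \gamma^{\ell} d_\ell + \gamma^h (D_s - D_h - \beta d_s), \\
    O^h &= \sum_{\ell=1}^h \gamma^{\ell-1} d_\ell + \gamma^h (D_s - D_h).
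\end{align*}
These are the value, payment and optimal welfare of a staircase with $h$ steps, below which $s - h$ bidders of value $\gamma^h$ are blocked from all slots.

\begin{lemma}
\label{lem:peaked}
    Let $d$ be single-peaked, and let $(A, B)$ cover $(1,0)$, $(\delta, \gamma)$ and $q^{d,0}, \dots, q^{d,s-1}$. Suppose that the bids are part of a pure equilibrium, or that $d$ is log-convex. Then $(A, B)$ covers the auction.
\end{lemma}
\begin{proof}
    Let $k^*$ be a peak, with $k^* = s-1$ if $d$ is log-convex. The points $(1,0)$ and $q^{d,0}$ force $A, B \ge 1$. For $i \in [s]$, let
    \[
        z_i = A \pval_i + B d_i \pi_i - v_i d_i, \qquad c_i = A d_{i+1} + (B\gamma - 1) d_i, \qquad e_i = (B-1) d_i \ge 0.
    \]
    It suffices to show $\sum_i z_i \ge 0$. For $K \subseteq [s]$ and $0 \le k \le s$, define
    \[
        F(K, k) = \sum_{i \in [k] \cap K} \gamma^{|K \cap [i-1]|} c_i + \sum_{i \in [k] \setminus K} \gamma^{|K \cap [i-1]|} e_i.
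    \]
    The covering assumptions say that
    \begin{equation}
    \label{eq:cover}
        c_1 \ge 0 \quad \text{and} \quad F([h] \cup \{s\}, s) = A X^h + B Y^h - O^h \ge 0 \quad (0 \le h \le s-1).
    \end{equation}

    \paragraph{Step 1: removing a lossless tail.}
    Let $t \in [s]$ be the smallest rank such that either $t$ is served, or $t-1$ is priced and $\pval_{t-1} \ge v_t d_t$. Let $t = s+1$ if there is no such rank. If $t \le s$ and $t$ is not served, move the term $A \pval_{t-1}$ from $z_{t-1}$ to $z_t$. This does not change the sum.

    Now $\sum_{i \ge t} z_i \ge 0$. Indeed, $v_t d_t$ is paid for by the proxy value in $z_t$. For $i > t$, the term $v_i d_i$ is paid for by $\pval_i$ if $i$ is served, and by $d_{i-1} \pi_{i-1}$ otherwise (Lemma~\ref{lem:ranks}).

    Every rank $i < t$ is priced or critical. If it is priced, then even without its proxy value,
    \begin{equation}
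    \label{eq:good}
        z_i \ge e_i \pi_i.
    \end{equation}

    \paragraph{Step 2: critical ranks after the peak.}
    We claim that~\eqref{eq:good} also holds for every critical rank $k < t$ that satisfies $k^* < k < s$ and comes after some priced rank. There is no such $k$ if $d$ is log-convex, so we may assume a pure equilibrium.

    Let $\ell$ be the last priced rank before $k$, so that $\ell+1, \dots, k$ are critical. Since $\ell + 1 < t$, we have $\pval_\ell < v_{\ell+1} d_{\ell+1} \le v_\ell d_{\ell+1}$. Hence at least $\ell+1$ bidders other than $\ell$ bid $v_\ell$ or more. Exactly $\ell+1$ bids are at least $v_{\ell+1}$, so bidder $\ell$ is not in the top $\ell+1$ positions. By Lemma~\ref{lem:ranks}, neither are bidders $\ell+1, \dots, k$. One of these $k - \ell + 1$ bidders is therefore in position $k+2$ or lower. Let $u \ge v_k > 0$ be her value.

    By bidding in $(\pi_k, v_k)$, she would win slot $k+1$ at price $\pi_k$. If $d_{k+1} > d_{k+2}$, this strictly raises her value, so it must lower her surplus. That gives $(u - \pi_k) d_{k+1} < u d_{k+2}$, and so $\pi_k \ge (1 - \rho_{k+1}) u$. The same conclusion is trivial if $d_{k+1} = d_{k+2}$. Since $\rho_{k+1} \le \rho_k$, we get
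    \[
        d_k \pi_k \ge v_k (d_k - d_{k+1}) = v_k d_k - \pval_k,
    \]
    which implies the claim.

    Let $K$ be the set of critical ranks $k < t$ to which the claim does not apply. Every rank $i < t$ outside $K$ satisfies~\eqref{eq:good}. Moreover,
    \begin{equation}
    \label{eq:shape}
        K \setminus \{s\} \subseteq [k^*] \qquad \text{or} \qquad K \setminus \{s\} = [h] \text{ for some } h.
    \end{equation}
    This is because if the largest element of $K \setminus \{s\}$ exceeds $k^*$, then no priced rank precedes it.

    \paragraph{Step 3: eliminating the values and bids.}
    We show that $\sum_{i < t} z_i \ge 0$, provided $F(K, k) \ge 0$ for all $k$. Set $T_t = 0$, and for $i < t$ set
    \[
        T_i = \begin{cases} \min\{0,\ c_i + \gamma T_{i+1}\} & \text{if } i \in K, \\ \min\{0,\ e_i + T_{i+1}\} & \text{if } i \notin K. \end{cases}
    \]
    Unrolling the recursion gives $T_1 = \min_{0 \le k < t} F(K, k)$. Since $A \ge 1 \ge \gamma$, backward induction gives $-d_i \le T_i \le 0$. We now prove $z_i + \dots + z_{t-1} \ge T_i \pi_{i-1}$, also by backward induction. If $i \notin K$, then
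    \[
        z_i + T_{i+1} \pi_i \ge (e_i + T_{i+1}) \pi_i \ge T_i \pi_i \ge T_i \pi_{i-1}.
    \]
    If $i \in K$, then by Lemma~\ref{lem:ranks} and $B d_i + T_{i+1} \ge 0$,
    \[
        z_i + T_{i+1} \pi_i = (A d_{i+1} - d_i) v_i + (B d_i + T_{i+1}) \pi_i \ge (c_i + \gamma T_{i+1}) v_i \ge T_i v_i \ge T_i \pi_{i-1}.
    \]
    Taking $i = 1$ completes this step.

    \paragraph{Step 4: reducing to staircases.}
    It remains to check that $F(K, k) \ge 0$ in the two cases of~\eqref{eq:shape}. We have $c_i / d_i = A \rho_i + B\gamma - 1$ and $c_1 \ge 0$. As $d$ is single-peaked, $c_i \ge 0$ for $i \le k^*$, and once $c_i$ is negative it stays negative.

    Suppose $K \setminus \{s\} = [h]$. As a function of $k$, $F([s], k)$ starts at $0$, rises, and then falls to $F([s], s)$, which is nonnegative by~\eqref{eq:cover}. So $F(K, k) = F([s], k) \ge 0$ for $k \le h$. The later terms of $F(K, \cdot)$ are nonnegative, except possibly the last one when $s \in K$. In that case $F(K, s) \ge 0$ by~\eqref{eq:cover}.

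    Suppose instead that $K \setminus \{s\} \subseteq [k^*]$. Only the term with $c_s$ can be negative, so we need only consider $F(K, s)$ with $s \in K$. Define $U_s = c_s$ and
    \[
        U_i = \begin{cases} e_i + U_{i+1} & \text{if } k^* < i < s, \\ \min\{e_i + U_{i+1},\ c_i + \gamma U_{i+1}\} & \text{if } i \le k^*. \end{cases}
    \]
    Then $F(K, s) \ge U_1$. Assume for contradiction that $U_1 < 0$. All the added terms $e_i$ and $c_i$ with $i < s$ are nonnegative, so $0 > U_1 \ge U_2 \ge \dots \ge U_s$. For $i \le k^*$, the first option in the minimum exceeds the second by
    \[
        \Delta_i = (B\beta - A\rho_i) d_i + \beta U_{i+1}.
    \]
    If $\Delta_i > 0$ and $i \ge 2$, then $B\beta - A\rho_{i-1} \ge B\beta - A\rho_i > 0$, and hence $\Delta_{i-1} \ge \Delta_i > 0$. So the second option is strictly smaller exactly on an initial segment $[h]$, possibly empty. Thus $U_1 = F([h] \cup \{s\}, s) \ge 0$ by~\eqref{eq:cover}, a contradiction.
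\end{proof}

\section{Aggregating over All Auctions}

Let $Q \subseteq \mathbb{R}_+^2 \setminus \{0\}$ be a finite set with a point on each axis, and let $C(Q)$ be the minimum of $A + B$ over the pairs that cover all of $Q$. By linear programming duality, there are weights $w_q \ge 0$ such that
\begin{equation}
\label{eq:dual}
    \sum_{q \in Q} w_q \, q = (1, 1) \qquad \text{and} \qquad \sum_{q \in Q} w_q = C(Q).
\end{equation}
Geometrically, the convex hull of $Q$ first meets the diagonal at height $1/C(Q)$. Define
\begin{align*}
    \Phi(\cD) &= C\big(\{(1,0), (0,1)\} \cup \{(\delta(d), \gamma(d)) : d \in \cD\}\big), \\
    \Psi(\cD) &= C\big(\{(1,0)\} \cup \{(\delta(d), \gamma(d)) : d \in \cD\} \cup \{q^{d,h} : d \in \cD,\ 0 \le h < s(d)\}\big),
\end{align*}
where $s(d)$ is the number of slots of $d$. We can now state the main results.

\begin{theorem}
\label{thm:all}
    For every finite set $\cD$ of layouts, both $1/\poa(\cD)$ and $1/\ppoa(\cD)$ lie between $\Phi(\cD)$ and $\Phi(\cD) + \max_{d \in \cD} \delta(d)$.
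\end{theorem}

\begin{theorem}
\label{thm:exact}
    If every layout in the finite set $\cD$ is single-peaked, then $\ppoa(\cD) = 1/\Psi(\cD)$. If every layout in $\cD$ is log-convex, then also $\poa(\cD) \ge 1/\Psi(\cD)$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:exact}]
    Consider an undominated equilibrium or pure equilibrium with expected welfare $W$. Truthful bidding is deterministic and always satisfies the ROI constraint, so $W$ is at least the expected total proxy value. By the ROI constraints, $W$ is also at least the expected total payment. Hence, if a nonnegative pair $(A, B)$ covers every auction with probability $1$, then $(A + B) W \ge \sum_j \opt_j$. The lower bounds on $\poa$ and $\ppoa$ now follow from Lemmas~\ref{lem:floor}, \ref{lem:all} and~\ref{lem:peaked}. The upper bounds are Propositions~\ref{prop:phi} and~\ref{prop:psi} in the next section.
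\end{proof}

\paragraph{Closed forms.}
For a single layout, the first theorem takes a simple form.

\begin{corollary}
\label{cor:one}
    For a layout $d$, let $\kappa = \max\{\delta, \gamma\}$. Then $\Phi = 2 + (1 - \delta - \gamma)/\kappa$, and both $\poa(d)$ and $\ppoa(d)$ lie between $\kappa/(1 + \kappa + \kappa^2)$ and $\kappa$. If $d$ is log-concave, both lie between $1/(2 + \delta)$ and $1/2$.
\end{corollary}
\begin{proof}
    Starting from $A = B = 1$, the cheapest way to cover $(\delta, \gamma)$ is to raise the coefficient of its larger coordinate by $(1 - \delta - \gamma)/\kappa$. This gives the formula, which equals $(1 + |\delta - \gamma|)/\kappa$. So $\Phi \ge 1/\kappa$ and $\Phi + \delta \le 1/\kappa + 1 + \kappa$. A log-concave layout has $\delta + \gamma = 1$, and so $\Phi = 2$.
\end{proof}

\begin{corollary}
\label{cor:geometric}
    Let $d = (1, r, \dots, r^{s-1})$ with $0 < r \le 1$, and let $S = \sum_{k=1}^s r^{-k}$. Then
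    \[
        \ppoa(d) = \frac{S-1}{2S-1} \le \poa(d) \le \frac12.
    \]
\end{corollary}
\begin{proof}
    This layout is both log-concave and log-convex, so we only need to compute $\Psi$. The points $(1,0)$ and $q^{d,0} = (0, 1 - 1/S)$ force $A \ge 1$ and $B \ge S/(S-1)$. Take equality in both. In the notation of the proof of Lemma~\ref{lem:peaked}, $c_i = \gamma e_i \ge 0$ for $i < s$. Hence $F([h] \cup \{s\}, s) \ge \gamma^h F(\{s\}, s) = 0$. So all the points are covered, and $\Psi = 1 + S/(S-1)$.
\end{proof}

\section{Tightness of the Bounds}

All bids in this section are deterministic, and all values and bids that we do not specify are zero. A \emph{private auction} of a bidder is one where only she has a positive value, and she bids that value. Its layout can be any member of $\cD$.

Call a bid vector \emph{regular} if it satisfies the inequalities of Lemma~\ref{lem:floor} and is positive exactly where the bidder's value is positive. Two facts simplify checking a profile of regular vectors. A bidder gains nothing by bidding where her value is zero. And a zero bid is never better than a small enough positive bid, so the zero bids of other bidders can be ignored.

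To rule out randomized deviations we use Lagrange multipliers, as in~\citep{ABM19}. A bidder is \emph{certified} by $\mu > 1$ if her total surplus is zero and, in every auction $j$, her bid maximizes $\mu \val_{i,j} - p_{i,j}$. Let $V$ be her total value. If a randomized deviation has expected value $V'$ and expected payment $P' \le V'$, then $(\mu - 1) V' \le \mu V' - P' \le (\mu - 1) V$. So a profile in which all bidders are certified is both an equilibrium and a pure equilibrium.

\paragraph{Making the bids undominated.}
We first show that it is enough to construct regular equilibria.

\begin{lemma}
\label{lem:undominated}
    Suppose there are more bidders than slots in every auction. Consider a bidder with values $(v_j)$ and a regular bid vector $b = (b_j)$ such that
    \begin{enumerate}
        \item[(i)] $b_j \le \sum_{j'} v_{j'}$ for every $j$, and
        \item[(ii)] for every $j$ with $b_j < v_j$, there is an auction $j'$ with $b_{j'} - v_{j'} \ge v_j$.
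    \end{enumerate}
    Then $b$ is undominated.
\end{lemma}
\begin{proof}
    Given $b' \ne b$, we find bids of the others against which $b$ has a larger payoff than $b'$.

    Suppose $b'_j < b_j$ for some $j$, so that $v_j > 0$. Let all others bid some $x \in (b'_j, b_j)$ in $j$, and zero elsewhere. Then $b$ receives $\sum_{j'} v_{j'}$ and pays $x$, which is feasible by (i). The vector $b'$ wins nothing in $j$, and so receives less.

    Otherwise $b' \ge b$, and $b'_j > b_j$ for some $j$. In every auction not mentioned below, let all others outbid $b'$, so that neither vector wins there. If $b_j \ge v_j$, let all others bid some $x \in (b_j, b'_j)$ in $j$. Then $b$ wins nothing, while $b'$ violates the ROI constraint.

    If $b_j < v_j$, choose $k < s$ with $d_{k+1} = \beta d_k$ in the layout of $j$. In auction $j$, let $k-1$ others outbid $b'_j$, let one bid some $x \in (b_j, \min\{b'_j, v_j\})$, and let the rest bid zero. The surplus of $b$ in $j$ is $v_j d_{k+1}$. That of $b'$ is $(v_j - x) d_k$, which is smaller because $x > \gamma v_j$. Pick $z$ strictly between these two numbers, and let all others bid $v_{j'} + z$ in the auction $j'$ given by (ii). Since $z < v_j$, both vectors win the first slot of $j'$, with surplus $-z$. So $b$ satisfies the ROI constraint and $b'$ does not.
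\end{proof}

\begin{lemma}
\label{lem:padding}
    Suppose a market over $\cD$ has a pure equilibrium in regular bid vectors whose welfare is $\tau$ times the optimum. Then $\ppoa(\cD) \le \tau$. If all its bidders are certified, then also $\poa(\cD) \le \tau$.
\end{lemma}
\begin{proof}
    Let the market have $m$ auctions, and let $M$ bound all its values and bids. Fix a layout $d \in \cD$ with $s$ slots. Choose $P > M$ such that $(2P - M) d_s > mM$ and, in the certified case, $2P \ge \mu M$ for each bidder's multiplier $\mu$.

    Take $N$ disjoint copies of the market, and add two \emph{large} auctions with layout $d$. In both, every existing bidder has value $M$ and bids $2M$. Add $s+1$ new bidders, who have value $P$ and bid $2P$ in both. For $k \in [s]$, the $k$-th new bidder wins slot $k$ twice, and we give her a private auction of value $2P d_k$.

    Every new bidder has zero surplus, and every slot of a large auction has price $2P$ for every bidder. So the new bidders are certified by $\mu = 2$. The existing bidders win nothing in the large auctions. By the choice of $P$, none of them can afford to do so with a deterministic deviation, and any certificates remain valid. So the new profile is a pure equilibrium, and it is an equilibrium in the certified case.

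    The two large auctions give every bidder conditions (i) and (ii) of Lemma~\ref{lem:undominated}, so the profile is undominated when $N$ is large. The welfare added does not depend on $N$, and neither does the optimum added. So the welfare ratio tends to $\tau$ as $N \to \infty$.
\end{proof}

\paragraph{Examples that withstand randomized deviations.}
The first construction uses pairs of bidders who block each other.

\begin{proposition}
\label{prop:phi}
    For every finite set $\cD$ of layouts, $\poa(\cD)$ and $\ppoa(\cD)$ are at most $1/\Phi(\cD)$.
\end{proposition}
\begin{proof}
    Take the weights~\eqref{eq:dual} for $\Phi(\cD)$. Call them $w_{10}$, $w_{01}$ and $w_d$, for the points $(1,0)$, $(0,1)$ and $(\delta(d), \gamma(d))$. If $\delta(d) = 1$, the last point is $(1,0)$, so we may assume $w_d = 0$. We choose a small $\eps > 0$, then a large $\mu$, and then a large $L$.

    A \emph{pair} consists of two symmetric bidders. Each has a private auction of value $w_{10} + \eps$. For every $d$ with $w_d > 0$, each also has a \emph{home} auction with layout $d$. There she has value $w_d$ and bids $\gamma(d) w_d + \eps$, while her partner has value $\eps$ and bids $L$. The partner wins the first slot, and she wins the second for free. By~\eqref{eq:dual}, each of them receives total value $1 + O(\eps)$ and has total surplus
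    \[
        \sigma = w_{10} + \eps + \sum_d w_d \big(\delta(d) - \gamma(d)\big) = w_{01} + \eps.
    \]

    Fix a layout $d^* \in \cD$ with $s$ slots. Take $s$ pairs, and multiply all values and bids of pair $k$ by $d^*_k$. Add two \emph{crowded} auctions with layout $d^*$, and send one bidder of each pair to each. There she bids $P = \sigma\mu/(\mu - 1)$ and has value $P/\mu$. Add $s$ further bidders, who have value $\sigma$ and bid $P$ in both crowded auctions. Index the pairs in order, and the further bidders last. Then a bidder of pair $k$ wins slot $k$ of her crowded auction with surplus $-\sigma d^*_k$, and the further bidders win nothing. So every total surplus is zero.

    Every slot of a crowded auction has price $P$ for every bidder. Hence the further bidders are certified by $P/\sigma$, and under the multiplier $\mu$ a paired bidder is indifferent among all outcomes of her crowded auction. In a home auction she prefers the second slot once $L \ge \mu w_d$. In her partner's home auction she prefers the first slot if $\mu\eps(1 - \delta(d)) \ge \gamma(d) w_d + \eps$, which holds for large $\mu$. So all bidders are certified, and all bid vectors are regular.

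    Let $D^* = \sum_k d^*_k$. The welfare is $2D^* (1 + O(\eps) + \sigma/(\mu - 1))$. The optimum is at least $2D^* (w_{10} + \sum_d w_d + \sigma) \ge 2D^* \Phi(\cD)$. Now apply Lemma~\ref{lem:padding}, and let $\mu \to \infty$ and $\eps \to 0$.
\end{proof}

\paragraph{Exact examples for pure equilibria.}
A \emph{gadget} is one auction with a layout from $\cD$ and a finite list of distinct positive bids. Each bid either belongs to a \emph{resident} with a positive value, or is \emph{vacant}, meaning that its owner is still to be chosen. There is at least one resident, and we require the following.
\begin{itemize}
    \item Every vacant bid wins a slot at a positive price.
    \item Every resident bids at least $\gamma$ times her value and has nonnegative surplus. Any slot with a larger discount factor than that of her position would have a price strictly above her value.
\end{itemize}
A resident is an \emph{earner} if her surplus is positive and no slot with the same discount factor would be cheaper for her. The \emph{point} of the gadget is $(X, Y)/O$. Here $X$ is the value received by the residents, $O$ is their optimal welfare, and $Y$ is the total payment plus the surplus of the residents who are not earners. Thus $X - Y$ is the surplus of the earners minus the payments due on the vacant bids. A private auction is a gadget with point $(1,0)$.

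\begin{lemma}
\label{lem:realize}
    Suppose $(1,1) = \sum_q w_q \, q$ is a finite nonnegative combination of limits of gadget points. Then $\ppoa(\cD) \le 1/\sum_q w_q$.
\end{lemma}
\begin{proof}
    For each $q$ with $w_q > 0$, take a gadget whose point is close to $q$, scaled to have optimal welfare $w_q$. Add a small private auction. This gives a \emph{bundle} of gadgets whose totals satisfy $X > Y$, with $X/O$ as close to $1/\sum_q w_q$ as we like. By Lemma~\ref{lem:padding}, it suffices to construct regular pure equilibria whose welfare ratios tend to $X/O$.

    \emph{Matching earners to vacant bids.}
    Let $\sigma_u$ be the surplus of earner $u$ in the bundle, and $y_f$ the payment due on vacant bid $f$. Choose a rational $\theta > 1$ such that $\sum_u \sigma_u \ge \theta^2 \sum_f y_f$, and such that $d_\ell > \theta^2 d_k$ whenever $d_\ell > d_k$ in a layout of $\cD$. The \emph{level} of an earner is $a_u = \lfloor \log_\theta \sigma_u \rfloor$, and that of a vacant bid is $a_f = \lceil \log_\theta y_f \rceil$. Then $\sum_u \theta^{a_u} \ge \sum_f \theta^{a_f}$. Let the integer $R$ bound the absolute values of all these levels.

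    Fix a large $G$, and choose $N > 0$ so that $N\theta^{-g}$ is an integer for all $g \in [G]$. For each $g \in [G]$, take $N\theta^{-g}$ copies of the bundle with all values and bids multiplied by $\theta^g$, which raises all levels by $g$. For $R < z \le G - R$, level $z$ now has $N\theta^{-z} \sum_u \theta^{a_u}$ earners and $N\theta^{-z} \sum_f \theta^{a_f}$ vacant bids. Duplicate the whole collection, and assign each vacant bid at these levels to a distinct earner of the same level in the other half.

    At most $4R$ other levels contain vacant bids, and the payments due at each of them total at most $2N \sum_f \theta^{a_f}$. Assign each such bid to the resident of a new private auction whose value equals the payment due. The welfare is now $2NGX$ and the optimum is $2NGO$, each up to an additive constant times $N$, where the constant does not depend on $G$. So their ratio tends to $X/O$ as $G \to \infty$.

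    Finally, give the owner of each vacant bid a tiny value $\eps > 0$ in that auction. This makes all bid vectors regular, and changes the ratio arbitrarily little.

    \emph{Checking the equilibrium.}
    Each bidder is a resident of one auction and owns at most one vacant bid, in a different auction. If she owns one, her surplus $\sigma$ as a resident and the payment $y$ on that bid satisfy $y \le \sigma < \theta^2 y$. So all ROI constraints hold. Each bidder can reach only finitely many outcomes, and the auction of her vacant bid is worth at most $\eps$ to her. For small $\eps$, consider a deviation, and compare her new discount factor as a resident with her old one.
    \begin{itemize}
        \item If it is larger, her surplus as a resident is negative, and she violates the ROI constraint.
        \item If it is smaller, she loses more than $\eps$ in value, so the deviation is not profitable.
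        \item If it is the same, she can gain only by moving a vacant bid to a larger discount factor. This does not lower its price, so its payment exceeds $\theta^2 y > \sigma + \eps$. She is an earner, so her surplus as a resident is at most $\sigma$, and she violates the ROI constraint. \qedhere
    \end{itemize}
\end{proof}

\begin{proposition}
\label{prop:psi}
    For every finite set $\cD$ of layouts, single-peaked or not, $\ppoa(\cD) \le 1/\Psi(\cD)$.
\end{proposition}
\begin{proof}
    By~\eqref{eq:dual} and Lemma~\ref{lem:realize}, it suffices to show that $(\delta, \gamma)$ and each $q^{d,h}$ are limits of gadget points, for every $d \in \cD$. For $(\delta, \gamma)$, take a vacant bid of $2$ and a resident with value $1$ who bids slightly more than $\gamma$.

    If $\gamma = 0$ and $h \ge 1$, then $q^{d,h} = (\delta, \gamma)$. So assume that $\gamma > 0$ or $h = 0$. Choose $\gamma < \lambda < \lambda' < 1$, and list the following bids in decreasing order.
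    \begin{itemize}
        \item Position $1$ holds the vacant bid $\lambda'/\lambda$.
        \item For $\ell \in [h]$, position $\ell+1$ holds a resident with value $\lambda^{\ell-1}$ and bid $\lambda' \lambda^{\ell-1}$.
        \item Positions $h+2, \dots, s$ hold vacant bids in $(\lambda^h, \lambda' \lambda^{h-1})$.
        \item Then come $s - h$ residents with value $\lambda^h$ and bids in $(\gamma \lambda^h, \lambda^{h+1})$, who win nothing.
    \end{itemize}
    The bid just above the resident in position $\ell+1$ is $\lambda' \lambda^{\ell-2}$, which exceeds her value. The top $s$ bids all exceed $\lambda^h$. So this is a gadget. If $h \ge 1$, then $\gamma > 0$ and the discount factors strictly decrease, so the $h$ winning residents are earners.

    Let $\lambda' \to \gamma$ and $\lambda'/\lambda \to 1$. The price of slot $\ell$ tends to $\gamma^\ell$ for $\ell \le h$, to $\gamma^h$ for $h < \ell < s$, and to $\gamma^{h+1}$ for $\ell = s$. Hence $(X, Y, O)$ tends to $(X^h, Y^h, O^h)$.
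\end{proof}

\paragraph{Limits of the two theorems.}
Our last result shows that, for pure equilibria, the additive term of Theorem~\ref{thm:all} cannot be replaced by a smaller function of $\delta$, and the hypothesis of Theorem~\ref{thm:exact} cannot be dropped.

\begin{proposition}
\label{prop:limits}
    Fix $\delta \in (0, 1]$.
    \begin{itemize}
        \item For $d = (1, \delta, \dots, \delta^{s-1})$, we have $1/\ppoa(d) \to \Phi$ as $s \to \infty$.
        \item For $d = (1, \delta, \eta, \eta)$, we have $1/\ppoa(d) \to \Phi + \delta$ and $\Psi \to \Phi$ as $\eta \to 0$.
    \end{itemize}
\end{proposition}
\begin{proof}
    The first claim follows from Corollary~\ref{cor:geometric}, since $\Phi = 2$ and $S \ge s$.

    For the second, let $0 < \eta < \delta$. Here $\gamma = 0$, so $\Phi = 1/\delta + 1$ and $\Psi = 1/\delta + D_4/D_3 \to \Phi$. Consider the gadget with vacant bids $1 + 2\eps$ and $1 + \eps$, and two residents of value $1$ who bid $2\eps$ and $\eps$. Only the second resident is an earner, so as $\eps \to 0$ its point tends to $(2\eta, 1 + \eta)/(1 + \delta)$. Give this point the weight $(1 + \delta)/(1 + \eta)$, and give $(\delta, 0)$ the weight $(1 - \eta)/(\delta(1 + \eta))$. The weighted sum is $(1,1)$, so Lemma~\ref{lem:realize} gives
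    \[
        \frac{1}{\ppoa(d)} \ge \frac{1 + \delta + (1 - \eta)/\delta}{1 + \eta} \to \Phi + \delta.
    \]
    Theorem~\ref{thm:all} gives the matching upper bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABM19}
G.~Aggarwal, A.~Badanidiyuru, and A.~Mehta.
Autobidding with constraints. In \emph{WINE}, 2019.

\bibitem{survey}
G.~Aggarwal et al.
Auto-bidding and auctions in online advertising: A survey. arXiv:2408.07685, 2024.

\bibitem{BDMMZ21}
S.~Balseiro, Y.~Deng, J.~Mao, V.~Mirrokni, and S.~Zuo.
Robust auction design in the auto-bidding world. In \emph{NeurIPS}, 2021.

\bibitem{BCPP13}
T.~B\"orgers, I.~Cox, M.~Pesendorfer, and V.~Petricek.
Equilibrium bids in sponsored search auctions: Theory and evidence. \emph{American Economic Journal: Microeconomics}, 5(4), 2013.

\bibitem{CKK15}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos.
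Bounding the inefficiency of outcomes in generalized second price auctions. \emph{Journal of Economic Theory}, 156, 2015.

\bibitem{DMM24}
Y.~Deng, M.~Mahdian, J.~Mao, V.~Mirrokni, H.~Zhang, and S.~Zuo.
Efficiency of the generalized second-price auction for value maximizers. In \emph{WWW}, pages 46--56, 2024. arXiv:2310.03105.

\bibitem{DMMZ21}
Y.~Deng, J.~Mao, V.~Mirrokni, and S.~Zuo.
Towards efficient auctions in an auto-bidding world. In \emph{WWW}, 2021.

\bibitem{DLPST26}
P.~D\"utting, Y.~Li, R.~Paes Leme, K.~Spendlove, and Y.~Teng.
Autobidding equilibria in sponsored shopping. arXiv:2602.21966, 2026.

\bibitem{EOS07}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz.
Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. \emph{American Economic Review}, 97(1), 2007.

\bibitem{FS23}
M.~Feldman and G.~Shabtai.
Simultaneous 2nd price item auctions with no-underbidding. \emph{Games and Economic Behavior}, 140:316--340, 2023.

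\bibitem{KST26}
T.~Kroll, G.~Sch\"afer, and A.~Tsikiridis.
Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532, 2026.

\bibitem{Lah06}
S.~Lahaie.
An analysis of alternative slot auction designs for sponsored search. In \emph{EC}, 2006.

\bibitem{Var07}
H.~R. Varian.
Position auctions. \emph{International Journal of Industrial Organization}, 25(6), 2007.

\end{thebibliography}

\end{document}
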